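\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{When Do GNNs Confuse Two Nodes?\\ The Layers at Which Representations Can Collide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On graphs without features, the $k$-th layer of a bias-free GIN-$0$ or GCN encodes the number of (normalized) walks of length $k$ from each node.
Nikolentzos, Chatzianastasis and Vazirgiannis observed that two nodes which are separated at one layer can therefore collide at the next, whatever the weights.
In this paper, we determine how far this phenomenon extends.
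For both models, a set of layers is the collision set of two nodes of an undirected graph if and only if it contains finitely many or all of the odd layers, and finitely many or all of the even layers.
In particular, every pattern on the first $K$ layers occurs.
We then prove lower bounds, and give matching constructions, for the number of nodes that the hardest pattern requires when the maximum degree is $\Delta$.
For large $\Delta$, and up to factors polynomial in $K$, this number is $\exp((2+o(1))K/\Delta)$ for GIN-$0$ and $\exp(Ke^{-\Theta(\Delta)})$ for GCN.
Finally, we show that GIN-$0$ has a threshold at degree $4$: trees of maximum degree $4$ realize every pattern after a fixed number of initial layers, while graphs of maximum degree $3$ do not, however large they are.
\end{abstract}

\section{Introduction}
Message passing neural networks (MPNNs)~\cite{gilmer} are the standard tool for learning on graphs.
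They compute one representation of each node per layer, and predictions are usually read from the last one.
Their ability to tell nodes apart is commonly measured against the Weisfeiler--Leman (WL) algorithm~\cite{gin,morris}.
That algorithm never loses a distinction: two nodes that receive different colors in one round have different colors in all later rounds.

Widely used models need not behave in this way.
\citet{source} proved that, when all nodes have the same feature, the $k$-th layer of GCN~\cite{gcn} and of bias-free GIN-$0$~\cite{gin} is a Lipschitz function of the (normalized) number of walks of length exactly $k$.
They deduced that nodes which differ at one layer can be identical at the next for all values of the weights (their Observation~1), and they gave examples for the first two layers.
The extent of this limitation has remained unclear.
Can two nodes merge, split and merge again?
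Can they be distinguishable at just one layer out of $K$?
If so, does this happen on small or sparse graphs?

In this paper, we answer these questions.
We first characterize the sets of layers at which two nodes can collide.
There is a single obstruction, which concerns parity and infinitely many layers, so the first $K$ layers can exhibit any of the $2^K$ possible patterns.
Our main result determines the size of the graphs that this requires.
For GIN-$0$ and maximum degree $\Delta$, the hardest pattern needs $\exp((2+o(1))K/\Delta)$ nodes, up to factors polynomial in $K$, and that many nodes suffice.
For GCN, the exponent is $Ke^{-\Theta(\Delta)}$ instead.
Thus graphs of polynomial size exhibit all patterns from degree of order $K/\log K$ on for GIN-$0$, but already from degree of order $\log K$ on for GCN.
We also separate maximum degree $3$ from maximum degree $4$, and we apply the results to decide when a layer of a model with jump connections is redundant.

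\section{Related Work}
The WL algorithm bounds the distinguishing power of MPNNs~\cite{gin,morris}, and \citet{geerts} adapted this comparison to degree-normalized models.
The fact that a bias-free ReLU layer acts linearly on collinear inputs appears in~\cite[Lemma~7]{gin}, and it underlies the walk bounds of~\citet{source}.
\citet{barcelo} showed that message passing without activation functions computes affine combinations of walk counts and walk-summed features.

Walk counts have also been studied as node invariants, through the spectrum~\cite{harary}, in relation to color refinement~\cite{powers}, and in chemistry~\cite{rucker}.
The lengths $1,2,3$ together separate all nodes of almost every graph~\cite{vz}.
Besides~\cite{source}, the closest work is that of~\citet{fkvz}.
They proved that nodes of two $n$-node graphs whose walk counts agree for all lengths below $2n$ agree for all lengths, and that the first disagreement can occur at length $(2-o(1))n$.
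This settles the size needed for one pattern, namely a run of collisions followed by a separation, and that size is linear.
To our knowledge, arbitrary patterns have not been realized before, and no pattern was known to require superlinear size.
\citet{liu} study nodes that share an initial segment of their return probabilities, which is a different invariant, and they also use Chebyshev polynomials.

Several of our tools are classical.
We use equitable partitions~\cite{godsil}, a weighted form of the $2$-lift of a signed graph~\cite{bilu}, and the three-term recurrence familiar from regular trees.
Applying a Chebyshev polynomial to a graph operator goes back at least to~\citet{carne}.
What is new is the combination of this method with the integrality of walk counts, and the constructions that match the resulting bounds.

\section{Preliminaries}
\subsection{Notation}
We write $\mathbb{N}=\{1,2,\ldots\}$ and $[K]=\{1,\ldots,K\}$.
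Graphs are finite, simple and undirected.
They may be disconnected, so a collection of graphs is treated as its disjoint union.
For a graph with adjacency matrix $A$, let $d_v^+$ be the degree of $v$ plus one, and let
\[
M=A+I,\qquad \tilde M_{vu}=\frac{M_{vu}}{\sqrt{d_v^+d_u^+}},\qquad
w_v^{(k)}=(M^k\one)_v,\qquad \tilde w_v^{(k)}=(\tilde M^k\one)_v .
\]
Thus $w_v^{(k)}$ counts the walks of length $k$ from $v$ after a self-loop is added to every node, and $\tilde w_v^{(k)}$ is its normalized version.
All implicit constants are absolute.

\subsection{Message Passing Neural Networks}
We work in the setting of~\cite[Theorem~1]{source}.
Every node starts with $\mathbf h_v^{(0)}=1$, and the updates are
\[
\text{GIN-}0:\ \ \mathbf h_v^{(k)}=\phi^{(k)}\Big(\sum_u M_{vu}\mathbf h_u^{(k-1)}\Big),
\qquad
\text{GCN}:\ \ \mathbf h_v^{(k)}=\phi^{(k)}\Big(\sum_u \tilde M_{vu}\mathbf h_u^{(k-1)}\Big).
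\]
Here $\phi^{(k)}$ is a ReLU network without biases, which has a single layer in the case of GCN.
The next lemma is implicit in the proofs of~\cite{source}.

\begin{lemma}\label{lem:rank}
Let $\mathbf c^{(k)}=\phi^{(k)}\circ\cdots\circ\phi^{(1)}(1)$.
Then $\mathbf h_v^{(k)}=w_v^{(k)}\mathbf c^{(k)}$ for GIN-$0$, and $\mathbf h_v^{(k)}=\tilde w_v^{(k)}\mathbf c^{(k)}$ for GCN.
\end{lemma}
\begin{proof}
Use induction on $k$ and the identity $\phi^{(k)}(a\mathbf x)=a\phi^{(k)}(\mathbf x)$ for $a>0$.
\end{proof}

We say that $v$ and $u$ \emph{collide} at layer $k$ if $\mathbf h_v^{(k)}=\mathbf h_u^{(k)}$ for all values of the weights, and that they are \emph{separated} otherwise.
Their \emph{collision set} consists of the layers $k\in\mathbb N$ at which they collide.
By Lemma~\ref{lem:rank}, this is $\{k: w_v^{(k)}=w_u^{(k)}\}$ for GIN-$0$ and $\{k:\tilde w_v^{(k)}=\tilde w_u^{(k)}\}$ for GCN.
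At any other layer, the two representations differ for \emph{every} choice of weights that does not make the output of the layer identically zero.

\section{At Which Layers Can Two Nodes Collide?}
We begin with the case where the graph is unrestricted.
All theorems are proved in the appendices.

\begin{theorem}\label{thm:class}
For a set $S\subseteq\mathbb N$, the following are equivalent:
\begin{enumerate}
\item $S$ is the GIN-$0$ collision set of two distinct nodes of some graph.
\item $S$ is the GCN collision set of two distinct nodes of some graph.
\item $S$ contains finitely many or all of the odd numbers, and finitely many or all of the even numbers.
\end{enumerate}
The graphs can be chosen connected.
\end{theorem}

Hence the walk length in the Lipschitz bounds of~\cite{source} cannot be exchanged for others.
Agreement of the walk counts at finitely many lengths other than $k$ never forces agreement at layer $k$.
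Agreement at infinitely many lengths with the parity of $k$ always does.

The following example can be checked by hand.
Take four cells of $4,4,8,2$ nodes, and let each node of cell $i$ have $Q_{ij}$ nodes of cell $j$ in its closed neighborhood, where
\[
Q=\begin{pmatrix}1&1&2&0\\1&1&0&1\\1&0&2&1\\0&2&4&2\end{pmatrix}.
\]
Such a graph exists by Lemma~\ref{lem:realize} below.
The row vector $x=(1,-1,0,0)$ satisfies $x\one=0$, $xQ\one=1$ and $xQ^2=2x$.
Thus GIN-$0$ separates the first two cells at every odd layer and merges them at every even layer.
Their walk counts are $4,15,70,324,\ldots$ and $3,15,68,324,\ldots$.

\subsection{How Large Must the Graph Be?}
A graph \emph{realizes} a pattern $S\subseteq[K]$ if the collision set of two of its nodes meets $[K]$ exactly in $S$.
Let $N(K,\Delta)$ be the least $n$ such that, for GIN-$0$, every $S\subseteq[K]$ is realized by some graph with at most $n$ nodes and maximum degree at most $\Delta$.
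Let $\tilde N(K,\Delta)$ be the same quantity for GCN.

\begin{theorem}\label{thm:gin}
There are constants $C$ and $\Delta_0$ such that, for all $K\ge2$ and $\Delta\ge\Delta_0$,
\begin{equation}\label{eq:main}
2K\arsinh(1/\Delta)-2\ln(6K)\ \le\ \ln N(K,\Delta)\ \le\ \big(2+C\Delta^{-1/3}\big)\frac K\Delta+C\ln K .
\end{equation}
The lower bound holds already for one pattern of the form $[K]\setminus\{j\}$.
The upper bound holds even if the differences $w_v^{(k)}-w_u^{(k)}\in\{-1,0,1\}$ are prescribed for all $k\in[K]$.
\end{theorem}

Since $\arsinh(1/\Delta)=1/\Delta-O(\Delta^{-3})$, the two bounds agree in the leading constant $2$.
In particular, $N(K,\Delta)$ is polynomial in $K$ exactly when $\Delta=\Omega(K/\log K)$.
For a fixed degree, a lone separation at a suitable layer needs exponentially many nodes.

The lower bound rests on a linear combination of walk counts whose coefficients are exponentially large, but whose value is at most $\sqrt n$ in absolute value.
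A single nonzero integer difference would make this value too large.
For the upper bound, we change to a basis in which each unknown is a total weight at one level of a tree, and we write these totals in a mixed-radix number system.
Each digit is set by a local change that leaves the spectrum of the underlying quotient matrix unchanged, so the digits do not interfere with one another.

\subsection{Does Normalization Change the Answer?}
By Theorem~\ref{thm:class}, the two models have the same collision sets.
The sizes that they require are very different.

\begin{theorem}\label{thm:gcn}
There are constants $c,C>0$ and $\Delta_0$ such that, for all $K\ge2$ and $\Delta\ge\Delta_0$,
\[
Ke^{-C\Delta}-2\ln(6K)\ \le\ \ln\tilde N(K,\Delta)\ \le\ C\big(Ke^{-c\Delta}+\ln K\big).
\]
\end{theorem}

Polynomial size thus suffices once $\Delta\ge(\ln K)/c$, and does not suffice when $\Delta\le(\ln K)/(2C)$.
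The reason for the gap between the models is arithmetic.
Two different walk counts differ by at least $1$.
Normalized walks can have many different primes in their denominators, and by combining these we separate two nodes by an amount as small as $e^{-\Theta(\Delta k)}$.
So small a difference is cheap to cancel in later layers.

\subsection{How Small Can the Degrees Be?}
Finally, we remove the restriction on the size and ask for which degrees the patterns of GIN-$0$ are arbitrary from some layer on.

\begin{theorem}\label{thm:degree}
The following hold for GIN-$0$.
\begin{enumerate}
\item There is $c>0$ such that, for every large $K$, there is $j\in[cK,K]$ for which no graph of maximum degree at most $3$ realizes $[K]\setminus\{j\}$.
\item Every pattern with $[50]\subseteq S\subseteq[K]$ is realized by the roots of two trees of maximum degree at most $4$.
\end{enumerate}
\end{theorem}

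Since $j$ grows with $K$, the second statement fails for degree $3$ with any constant in place of $50$.

\section{Jump Connections from the Perspective of Collisions}
Jump connections~\cite{jk} concatenate the representations of the layers $1,\ldots,K$, and \citet{source} point to them as a remedy for collisions.
It is natural to ask whether all $K$ connections are needed.
Call layer $j\in[K]$ \emph{redundant} on a class of graphs if, in each graph of the class, two nodes that collide at all other layers of $[K]$ also collide at layer $j$.
This says that the class does not realize $[K]\setminus\{j\}$, so Theorems~\ref{thm:gin} and~\ref{thm:degree} give the following.

\begin{corollary}
Consider GIN-$0$ with $K\ge2$ layers on the graphs with at most $n$ nodes and maximum degree at most $\Delta$, where $\Delta\ge\Delta_0$.
If $\ln n$ is smaller than the left side of~\eqref{eq:main}, then some layer is redundant.
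If $\ln n$ is at least the right side, then no layer is redundant.
For large $K$, some layer is redundant on the class of all graphs of maximum degree at most $3$.
\end{corollary}

\section{Conclusion}
We characterized the layers at which bias-free GIN-$0$ and GCN can confuse two nodes.
We determined the size that the hardest pattern requires, with the leading constant of the exponent for GIN-$0$, and we found a threshold between the degrees $3$ and $4$.
The results concern exact collisions in models without biases.
We did not determine the constant in the term $e^{-\Theta(\Delta)}$ for GCN, nor whether degree $4$ also allows every pattern on the first $50$ layers.

\begin{thebibliography}{99}
\bibitem[Gilmer et~al.(2017)]{gilmer} J.~Gilmer, S.~Schoenholz, P.~Riley, O.~Vinyals and G.~Dahl. Neural message passing for quantum chemistry. \emph{ICML}, 2017.
\bibitem[Xu et~al.(2019)]{gin} K.~Xu, W.~Hu, J.~Leskovec and S.~Jegelka. How powerful are graph neural networks? \emph{ICLR}, 2019.
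\bibitem[Morris et~al.(2019)]{morris} C.~Morris, M.~Ritzert, M.~Fey, W.~Hamilton, J.~Lenssen, G.~Rattan and M.~Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. \emph{AAAI}, 2019.
\bibitem[Nikolentzos et~al.(2023)]{source} G.~Nikolentzos, M.~Chatzianastasis and M.~Vazirgiannis. What do GNNs actually learn? Towards understanding their representations. arXiv:2304.10851.
\bibitem[Kipf and Welling(2017)]{gcn} T.~Kipf and M.~Welling. Semi-supervised classification with graph convolutional networks. \emph{ICLR}, 2017.
\bibitem[Geerts et~al.(2020)]{geerts} F.~Geerts, F.~Mazowiecki and G.~P\'erez. Let's agree to degree: Comparing graph convolutional networks in the message-passing framework. arXiv:2004.02593.
\bibitem[Barcel\'o et~al.(2025)]{barcelo} P.~Barcel\'o, F.~Geerts, M.~Lanzinger, K.~Pakhomenko and J.~Van den Bussche. A logical view of GNN-style computation and the role of activation functions. arXiv:2512.19332.
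\bibitem[Harary and Schwenk(1979)]{harary} F.~Harary and A.~Schwenk. The spectral approach to determining the number of walks in a graph. \emph{Pacific J. Math.} 80:443--449, 1979.
\bibitem[Powers and Sulaiman(1982)]{powers} D.~Powers and M.~Sulaiman. The walk partition and colorations of a graph. \emph{Linear Algebra Appl.} 48, 1982.
\bibitem[R\"ucker and R\"ucker(1993)]{rucker} G.~R\"ucker and C.~R\"ucker. Counts of all walks as atomic and molecular descriptors. \emph{J. Chem. Inf. Comput. Sci.} 33, 1993.
\bibitem[Verbitsky and Zhukovskii(2023)]{vz} O.~Verbitsky and M.~Zhukovskii. Canonization of a random graph by two matrix-vector multiplications. \emph{ESA}, 2023.
\bibitem[Fuhlbr\"uck et~al.(2024)]{fkvz} F.~Fuhlbr\"uck, J.~K\"obler, O.~Verbitsky and M.~Zhukovskii. Gathering information about a graph by counting walks from a single vertex. arXiv:2409.03690.
\bibitem[Liu et~al.(2026)]{liu} Y.~Liu, D.~Guo, T.~Zheng, S.~M.~Yiu, L.~Ning and J.~Wu. Nodes that share their early random-walk return probabilities. arXiv:2604.17324.
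\bibitem[Godsil and Royle(2001)]{godsil} C.~Godsil and G.~Royle. \emph{Algebraic Graph Theory}. Springer, 2001.
\bibitem[Bilu and Linial(2006)]{bilu} Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica} 26, 2006.
\bibitem[Carne(1985)]{carne} T.~K.~Carne. A transmutation formula for Markov chains. \emph{Bull. Sci. Math.} 109, 1985.
\bibitem[Xu et~al.(2018)]{jk} K.~Xu, C.~Li, Y.~Tian, T.~Sonobe, K.~Kawarabayashi and S.~Jegelka. Representation learning on graphs with jumping knowledge networks. \emph{ICML}, 2018.
\bibitem[Hardy and Wright(2008)]{hardy} G.~H.~Hardy and E.~M.~Wright. \emph{An Introduction to the Theory of Numbers}, 6th edition. Oxford University Press, 2008.
\end{thebibliography}

\appendix

\section{Common Tools}
\subsection{From Matrices to Graphs}
\begin{lemma}\label{lem:realize}
Let $Q$ be a square matrix of nonnegative integers with positive diagonal.
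Let $n_i$ be positive even integers with $n_iQ_{ij}=n_jQ_{ji}$ and $Q_{ij}\le n_j$ for all $i,j$.
Then there is a graph whose nodes are partitioned into cells $V_i$ of size $n_i$, such that the closed neighborhood of each $v\in V_i$ contains $Q_{ij}$ nodes of $V_j$.
For $v\in V_i$ we have $d_v^+=(Q\one)_i$ and $w_v^{(k)}=(Q^k\one)_i$.
If moreover $Q=\diag(c)H$, where $c$ is a positive vector and all row sums of $H$ equal $h$, then
\begin{equation}\label{eq:norm}
\tilde w_v^{(k)}=h^{-k}\sqrt{c_i}\,\big(H^kc^{-1/2}\big)_i ,
\end{equation}
where $c^{-1/2}$ is taken entrywise.
\end{lemma}
\begin{proof}
Place a $(Q_{ii}-1)$-regular circulant graph on $V_i$, which is possible since $n_i$ is even and $Q_{ii}\le n_i$.
For $i<j$, order $V_j$ cyclically, and join the nodes of $V_i$ to consecutive blocks of $Q_{ij}$ nodes of $V_j$.
No edge is repeated, and each node of $V_j$ is used $n_iQ_{ij}/n_j=Q_{ji}$ times.
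On vectors that are constant on cells, $M$ acts as $Q$.
Under the last assumption $d_v^+=hc_i$, so $\tilde M$ acts as $h^{-1}\diag(c)^{1/2}H\diag(c)^{-1/2}$.
\end{proof}

Any positive rational solution of $n_iQ_{ij}=n_jQ_{ji}$ can be scaled to meet the other conditions on the $n_i$.

We also need a doubling operation.
Let $B$ be a symmetric nonnegative matrix with row sums $\rho_x<C$.
Define a matrix indexed by the pairs $(x,\pm)$ by
\[
H(B,C)=2B\otimes\begin{pmatrix}1&0\\0&1\end{pmatrix}+\diag(C-\rho_x)\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
It is symmetric, has positive diagonal, and has all row sums equal to $2C$.
It preserves the space of vectors of the form $z\otimes(1,1)$, and it maps $z\otimes(1,-1)$ to $2Bz\otimes(1,-1)$.

\subsection{Balanced Trees}
Consider a tree with root $o$ and levels $0,\ldots,K$, in which the edge to each non-root node $x'$ from its parent $x$ has a \emph{label} $(p_{x'},q_{x'})$ of two positive numbers.
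Its matrix $B$ has entries $B_{xx'}=p_{x'}$ and $B_{x'x}=q_{x'}$, and is zero elsewhere.
The \emph{weight} $f(x)$ is the product of the numbers $p$ on the path from $o$ to $x$, and $F_m$ is the total weight at level $m$.
The \emph{load} of $x$ is the sum of $p_{x'}q_{x'}$ over its children.
The tree is \emph{$\tau$-balanced} if every node at a level less than $K$ has load $\tau$.

If the labels are integers, then Lemma~\ref{lem:realize} applies to $Q=B+I$.
The sizes $n_x$ are proportional to the product $\sigma(x)$ of the ratios $p/q$ on the path from $o$ to $x$, and the degrees of the graph are the row sums of $B$.

Define polynomials by $P_0=1$, $P_1(\mu)=\mu$ and $P_{m+1}(\mu)=\mu P_m(\mu)-\tau P_{m-1}(\mu)$.

\begin{lemma}\label{lem:tree}
Given $a_1,\ldots,a_K$, let $\Lambda$ be the linear functional on polynomials in $\lambda$ of degree at most $K$ with $\Lambda(1)=0$ and $\Lambda(\lambda^k)=a_k$.
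\begin{enumerate}
\item[(a)] If two $\tau$-balanced trees satisfy $F_m-F'_m=\Lambda(P_m(\lambda-1))$ for $0\le m\le K$, then $((B+I)^k\one)_o-((B'+I)^k\one)_{o'}=a_k$ for $k\in[K]$.
\item[(b)] If a vector $z$ on a $\tau$-balanced tree satisfies $\sum_{x\text{ at level }m}f(x)z_x=\Lambda(P_m(\lambda))$ for $0\le m\le K$, then $(B^kz)_o=a_k$ for $k\in[K]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi_m$ be the row vector that equals $f$ on level $m$ and is zero elsewhere.
Then $\psi_0B=\psi_1$.
For $1\le m<K$, the entry of $\psi_mB$ at a node $x'$ of level $m+1$ is $f(x')$.
Its entry at a node $x$ of level $m-1$ is the sum of $f(x)p_{x'}q_{x'}$ over the children of $x$, which is $\tau f(x)$.
Thus $\psi_mB=\psi_{m+1}+\tau\psi_{m-1}$, and so $\psi_0P_m(B)=\psi_m$ for $m\le K$.

In (a), the functional $\Phi\mapsto(\Phi(B+I)\one)_o-(\Phi(B'+I)\one)_{o'}$ therefore agrees with $\Lambda$ on the basis $P_m(\lambda-1)$, so it equals $\Lambda$.
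In (b), the same holds for $\Phi\mapsto(\Phi(B)z)_o$ and the basis $P_m(\lambda)$.
\end{proof}

We use two estimates for $P_m$.
The coefficient of $\mu^i$ in $P_m$ is $\pm\binom{(m+i)/2}{i}\tau^{(m-i)/2}$ if $m-i$ is even and nonnegative, and is zero otherwise.
The $i$ factors in the numerator of this binomial coefficient have mean $(m+1)/2$.
Hence
\begin{equation}\label{eq:coef}
\big|[\mu^i]P_m\big|\le\frac{\tau^{(m-i)/2}}{i!}\Big(\frac{m+1}2\Big)^i .
\end{equation}
For $\mu\in\mathbb C$, let $\xi_1,\xi_2$ be the roots of $\xi^2-\mu\xi+\tau$, and let $r=r(\mu)\ge\sqrt\tau$ be the larger of their moduli.
We have $P_m(\mu)=\sum_{i=0}^m\xi_1^i\xi_2^{m-i}$ and $\mu=\xi_1+\tau/\xi_1$.
Therefore, for some real $\theta$,
\begin{equation}\label{eq:root}
|P_m(\mu)|\le(m+1)r^m,\qquad
\operatorname{Re}\mu=(r+\tau/r)\cos\theta,\qquad \operatorname{Im}\mu=(r-\tau/r)\sin\theta .
\end{equation}
So $\mu$ lies on an ellipse, and both of its semi-axes $r\pm\tau/r$ increase with $r$.

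\section{Proof of Theorem~\ref{thm:class}}
We use the following standard consequence of Rolle's theorem.
If $\theta_1,\ldots,\theta_\ell$ are distinct and positive, and the real numbers $\gamma_i$ are not all zero, then $k\mapsto\sum_i\gamma_i\theta_i^k$ has at most $\ell-1$ real zeros.

\subsection{Necessity}
The matrices $M$ and $\tilde M$ are symmetric.
For $k\ge1$, the difference of the two (normalized) walk counts is thus a linear combination of the $k$-th powers of the nonzero eigenvalues.
On one parity class, we can group eigenvalues of equal modulus and obtain a sum $\sum_i\gamma_i\theta_i^k$ with distinct $\theta_i>0$.
This sum vanishes identically or has finitely many zeros.

\subsection{Sufficiency}
Let $S$ satisfy the third condition.
Choose $\ell\ge2$ such that $S$ has at most $\ell-2$ elements in each parity class that it does not contain entirely.
Let $B$ be the adjacency matrix of the path on $0,\ldots,2\ell-1$.
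Its eigenvalues are $\pm2\cos(\pi i/(2\ell+1))$ for $i\in[\ell]$.
They are nonzero, so $B^k$ is a rational matrix for every $k\in\mathbb Z$.

We first find an integer vector $z$ with $z_0=0$ and $S=\{k\in\mathbb N:(B^kz)_0=0\}$.
The value $(B^kz)_0$ depends only on the $\ell$ coordinates of $z$ whose index has the parity of $k$, so we treat the two parities separately.
If $S$ contains the whole class, we set these coordinates to zero.
Otherwise, we extend the part of $S$ in the class to a set $Z$ of exactly $\ell-1$ integers by adding nonpositive integers of that parity, including $0$ in the even case.
The $\ell-1$ equations $(B^kz)_0=0$, $k\in Z$, have a nonzero integer solution in the $\ell$ coordinates.
If $k$ is the least index of a nonzero coordinate of this solution, then $(B^kz)_0=z_k\ne0$.
On this parity class, $(B^kz)_0$ is therefore a nontrivial sum of $\ell$ exponentials, and it has no zeros outside $Z$.
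This gives the required $z$.

Let $H=H(B,3)$ and $g_{(x,\pm)}=\Gamma\pm z_x$, where $\Gamma>\max_x|z_x|$ is an integer.
Then
\[
g_{(0,\pm)}=\Gamma,\qquad (H^kg)_{(0,\pm)}=6^k\Gamma\pm2^k(B^kz)_0 .
\]
Let $W$ be the product of all entries of $g$.
For GIN-$0$, apply Lemma~\ref{lem:realize} to $Q=W\diag(g)^{-1}H\diag(g)$.
For GCN, apply it to $Q=\diag(c)H$ with $c_i=W^2/g_i^2$.
In both cases we can take $n_i$ proportional to $g_i^2$.
For $v\in V_i$ we obtain, respectively,
\[
w_v^{(k)}=W^k(H^kg)_i/g_i\qquad\text{and}\qquad \tilde w_v^{(k)}=6^{-k}(H^kg)_i/g_i .
\]
Thus any $v\in V_{(0,+)}$ and $u\in V_{(0,-)}$ have collision set $S$.
Since $Q$ is irreducible, each connected component meets every cell, and we may keep a single component.
\qed

\section{Proof of Theorem~\ref{thm:gin}}
\subsection{Lower Bound}
Let $T_K$ be the Chebyshev polynomial defined by $T_K(\cos\theta)=\cos K\theta$.

\begin{lemma}\label{lem:cheb}
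Let $K\ge1$, $\rho>0$ and $\lambda_0\in[-\rho,\rho]$.
There is $j\in[K]$ with the following property.
Let $X$ be a real symmetric $n\times n$ matrix with spectrum in $[\lambda_0-\rho,\lambda_0+\rho]$, and let $a_k=(X^k\one)_v-(X^k\one)_u$.
If $|a_j|\ge1$ and $a_k=0$ for all $k\in[K]\setminus\{j\}$, then $\ln n\ge2K\arsinh(1/\rho)-2\ln(6K)$.
\end{lemma}
\begin{proof}
Write $\Phi(\lambda)=T_K((\lambda-\lambda_0)/\rho)=\sum_kc_k\lambda^k$, and choose $j\in[K]$ to maximize $|c_j|$.
We have $|c_0|=|\Phi(0)|\le1$ and $\|\Phi(X)\|_2\le1$.
As $a_0=0$,
\[
|c_j|\le|c_ja_j|=\big|(e_v-e_u)^{\top}\Phi(X)\one\big|\le\sqrt{2n}.
\]
Now write $(\mathrm i-\lambda_0)/\rho=\cos(\alpha+\mathrm i\beta)$ with real $\alpha,\beta$.
Comparing imaginary parts gives $\sinh|\beta|\ge1/\rho$.
Moreover,
\[
\frac{e^{K|\beta|}-1}{2}\le\sinh(K|\beta|)\le|\cos(K\alpha+\mathrm iK\beta)|=|\Phi(\mathrm i)|\le1+K\sqrt{2n}.
\]
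Hence $e^{K|\beta|}\le6K\sqrt n$, and the claim follows.
\end{proof}

If the maximum degree is at most $\Delta$, then $M$ has spectrum in $[1-\Delta,1+\Delta]$.
Differences of walk counts are integers.
Lemma~\ref{lem:cheb} thus gives the lower bound for the pattern $[K]\setminus\{j\}$.

\subsection{Upper Bound}
Fix $a_1,\ldots,a_K\in\{-1,0,1\}$, and let $t$ be an integer larger than a suitable absolute constant.
We construct a graph with two nodes satisfying $w_v^{(k)}-w_u^{(k)}=a_k$ for $k\in[K]$, whose maximum degree is at most $2t+O(t^{2/3})$, and whose number of nodes satisfies
\begin{equation}\label{eq:goal}
\ln n\le\big(1+O(t^{-1/3})\big)K/t+O(\ln(Kt)).
\end{equation}
Taking $t=\Delta/2-O(\Delta^{2/3})$ then proves the theorem for $\Delta\le K$.
For $\Delta>K$, we use the construction for the degree $\max(K,\Delta_0)$, which gives $\ln n=O(\ln K)$.

Set $\tau=t^2$ and
\[
s=\lfloor t^{1/3}\rfloor,\quad
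\kappa=\frac{\ln2}{2s}-\frac{4s}t,\quad
b=\bigg\lceil\frac1{\kappa s}\Big(\frac K{2t-1}+\frac{Ks^2}{t^2}+\ln(2K^2t)\Big)\bigg\rceil,\quad
J=sb .
\]
Then $\kappa s=(1-O(1/s))(\ln2)/2$ and $\kappa-1/t\ge1/(4s)$.
With $\Lambda$ as in Lemma~\ref{lem:tree}, define the integers
\[
y_m=\Lambda(P_m(\lambda-1)),\qquad E_m=y_m-ty_{m-1}.
\]
Since $y_0=0$, we have $y_m=\sum_{i=1}^mt^{m-i}E_i$.
We build two $\tau$-balanced trees of the same shape with $F_m-F'_m=y_m$.

\paragraph{Step 1: the trunk.}
Both trees contain a path $o=x_0,x_1,\ldots,x_K$, whose $j$-th edge has the following label $(p_j,q_j)$.
\begin{itemize}
\item For $j\le J$, let $\alpha=s+((j-1)\bmod s)$, and let $\omega$ be the largest integer with $\omega^2\alpha(\alpha+1)\le t^2-s^2$.
The label is $(\omega(\alpha+1),\omega\alpha)$.
\item For $j>J$, the labels alternate between $(t+s,t-s)$ and $(t-s,t+s)$, starting with the former.
\end{itemize}
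In the first case, the maximality of $\omega$ gives $\sqrt{p_jq_j}\ge\sqrt{t^2-s^2}-2s\ge t-3s$.
Thus, in both cases,
\begin{equation}\label{eq:slack}
s^2\le t^2-p_jq_j\le6st,\qquad p_j,q_j\le t+t/s .
\end{equation}
The ratios $p_j/q_j$ telescope.
For $j=s\beta+\gamma\le J$ with $0\le\gamma<s$, we get $\sigma(x_j)=2^\beta(s+\gamma)/s\ge2^{j/s}$.
For $j>J$, the value $\sigma(x_j)$ is $2^b$ or $2^b(t+s)/(t-s)$.
The weight $f_j=f(x_j)$ equals $\sqrt{\sigma(x_j)}\prod_{i\le j}\sqrt{p_iq_i}$.
Using $1-3s/t\ge e^{-4s/t}$ and $\sqrt{1-s^2/t^2}\ge e^{-s^2/t^2}$, we obtain
\begin{equation}\label{eq:cap}
f_j\ge t^je^{\kappa j}\quad(j\le J),\qquad
f_j\ge t^je^{\kappa J-Ks^2/t^2}\ge2K^2t^{j+1}e^{K/(2t-1)}\quad(J<j\le K).
\end{equation}

\paragraph{Step 2: the trunk is heavy enough.}
We claim that
\begin{equation}\label{eq:top}
|E_m|=O(s)\,f_{m-1}\qquad\text{for all }m\in[K].
\end{equation}
Suppose first that $m-1\le J$.
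The absolute values of the coefficients of $(\lambda-1)^i$ sum to $2^i$, and $\Lambda(1)=0$.
So~\eqref{eq:coef} gives
\[
|y_m|\le t^m\big(e^{(m+1)/t}-1\big)\le(m+1)t^{m-1}e^{(m+1)/t}.
\]
Hence $|E_m|\le2(m+1)t^{m-1}e^{(m+1)/t}$.
By~\eqref{eq:cap}, $|E_m|/f_{m-1}\le2(m+1)e^{2/t}e^{-(m-1)/(4s)}=O(s)$.

Suppose next that $m-1>J$.
Let $|\lambda|=1$ and $\mu=\lambda-1$, and write $r(\mu)=te^\eta$ with $\eta\ge0$.
By~\eqref{eq:root}, $2t\cosh\eta\,|\cos\theta|\le2$ and $2t\sinh\eta\,|\sin\theta|\le1$.
Thus $|\cos\theta|\le1/t$, and
\[
\eta\le\sinh\eta\le\frac1{2\sqrt{t^2-1}}\le\frac1{2t-1}.
\]
By Cauchy's estimate, each coefficient of $P_m(\lambda-1)$ has modulus at most $(m+1)t^me^{m/(2t-1)}$.
So $|y_m|\le m(m+1)t^me^{m/(2t-1)}$, and likewise for $y_{m-1}$.
Therefore $|E_m|\le2K^2t^me^{K/(2t-1)}\le f_{m-1}$ by~\eqref{eq:cap}.
This proves~\eqref{eq:top}.

\paragraph{Step 3: the digits.}
From each $x_j$ with $j<K$, hang a \emph{thin} path with labels $(1,1)$ down to level $K$.
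Level $m-1$ now consists of a trunk node of weight $f_{m-1}$ and thin nodes of weights $f_0,\ldots,f_{m-2}$.

Divide $E_m$ by $f_{m-1}$, rounding to a nearest integer, then divide the remainder by $f_{m-2}$, and so on down to $f_0=1$.
This gives integers $d_{m,j}$ with
\[
E_m=\sum_{j<m}d_{m,j}f_j,\qquad |d_{m,m-1}|=O(s),\qquad 2|d_{m,j}|\le p_{j+1}+1\quad(j\le m-2).
\]
For each nonzero digit $d=d_{m,j}$, give a new child to the node of weight $f_j$ at level $m-1$.
If $d>0$, the new edge has label $(2|d|,1)$ in the first tree and $(|d|,2)$ in the second.
If $d<0$, we exchange these labels.
The child contributes $2|d|$ to the load in both trees, and its weight in the first tree minus its weight in the second is $df_j$.

\paragraph{Step 4: balancing.}
By~\eqref{eq:slack}, a trunk node now has load at most $t^2-s^2+O(s)$, and a thin node has load at most $t+t/s+2$.
Both are at most $t^2$.
For each such node at a level less than $K$, let $Z$ be $t^2$ minus its load, and write
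\[
Z=Z_2t+Z_1s+Z_0,\qquad Z_2=\lfloor Z/t\rfloor,\quad0\le Z_1\le t/s,\quad0\le Z_0<s .
\]
Add children with the labels $(Z_2,t)$, $(Z_1,s)$ and $(Z_0,1)$, omitting those with first entry zero.
From each of these children, and from each child created for a digit, hang a path with labels $(t,t)$ down to level $K$.

Both trees are now $t^2$-balanced, and they differ only in the labels of the digit edges.
Hence
\[
F_m-F'_m=\sum_{i=1}^mt^{m-i}\sum_{j<i}d_{i,j}f_j=\sum_{i=1}^mt^{m-i}E_i=y_m .
\]
Take the disjoint union of the graphs that Lemma~\ref{lem:realize} gives for $B+I$ and $B'+I$, with $v$ and $u$ in the two root cells.
By Lemma~\ref{lem:tree}(a), $w_v^{(k)}-w_u^{(k)}=a_k$ for all $k\in[K]$.

\paragraph{Step 5: degree and size.}
At a trunk node, the trunk edges contribute at most $2(t+t/s)$ to the row sum.
Since $Z_2\le6s$ by~\eqref{eq:slack}, the other edges contribute $O(t/s)$.
At a thin node, the path edges contribute at most $2$, the digit edge at most $t+t/s+1$, and the balancing edges at most $t+t/s+s$.
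Every other row sum is at most $2t$.
The maximum degree is therefore at most $2t+O(t^{2/3})$, and all entries of $B+I$ and $B'+I$ are at most $3t$.

On trunk and thin nodes, $\sigma\le2^{b+1}$, and $s(t-s)\sigma$ is an integer.
On any other node, $\sigma$ is such a value times a ratio $p/q$ with $p\le3t$ and $q\in\{1,2,s,t\}$.
So $2s^2t(t-s)\sigma(x)$ is always a positive integer, and we may take $n_x$ to be $6t$ times this integer.
Each tree has $O(K^3)$ nodes, so $n\le2^b(Kt)^{O(1)}$.
Finally, the definition of $b$ gives $b\ln2\le(1+O(t^{-1/3}))K/t+O(\ln(Kt))$, which proves~\eqref{eq:goal}.
\qed

\section{Proof of Theorem~\ref{thm:gcn}}
We use two classical results~\cite{hardy}.
By Chebyshev's estimates, both $\operatorname{lcm}(1,\ldots,R)$ and the product of the primes up to $R$ are $e^{\Theta(R)}$ for $R\ge2$.
By Lagrange's theorem, every nonnegative integer is a sum of four squares.

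\subsection{Lower Bound}
Let $L=\operatorname{lcm}(1,\ldots,\Delta+1)$, and take $j$ from Lemma~\ref{lem:cheb} with $\lambda_0=0$ and $\rho=L$.
Suppose that the nodes $v,u$ of an $n$-node graph of maximum degree at most $\Delta$ realize $[K]\setminus\{j\}$ for GCN.
The matrix $\tilde M$ is similar to a stochastic matrix, so $X=L\tilde M$ has spectrum in $[-L,L]$.
The nonzero entries of $X$ are the algebraic integers $\sqrt{(L/d_x^+)(L/d_{x'}^+)}$.
They lie in the real Galois extension $\mathbb Q(\sqrt2,\ldots,\sqrt{\Delta+1})$ of $\mathbb Q$.

Let $a_k=(X^k\one)_v-(X^k\one)_u$.
The norm of $a_j$ is a nonzero integer, so some automorphism $\pi$ of the field satisfies $|\pi(a_j)|\ge1$.
Since $\pi$ maps each $\sqrt{d_x^+}$ to $\pm\sqrt{d_x^+}$, we have $\pi(X)=\Sigma X\Sigma$ for a diagonal matrix $\Sigma$ of signs.
Thus $\pi(X)$ is real and symmetric, and it has the same spectrum as $X$.
Its differences are $\pi(a_k)$, and these vanish for $k\in[K]\setminus\{j\}$.
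Lemma~\ref{lem:cheb} gives
\[
\ln n\ge2K\arsinh(1/L)-2\ln(6K)\ge K/L-2\ln(6K),
\]
and $L\le e^{C\Delta}$ for a constant $C$.

\subsection{Upper Bound}
Fix $S\subseteq[K]$ and an integer $R\ge2$, and let $\Pi$ be the product of the primes $p\le R$.
We realize $S$ with maximum degree less than $1368R$ and with
\begin{equation}\label{eq:goal2}
\ln n=O(K/\Pi+\ln K+R).
\end{equation}
The theorem follows by taking $R=\min(\lfloor\Delta/1368\rfloor,\lceil2+(\ln K)/c_0\rceil)$, where $c_0>0$ is a constant with $\Pi\ge e^{c_0R}$.

\paragraph{Step 1: the target.}
Let $a_k=0$ for $k\in S$ and $a_k=\Pi^{-\max(k-3,0)}$ for $k\in[K]\setminus S$.
Let $\tau=9$ and $y_m=\Lambda(P_m(\lambda))$.
The denominator of $Ry_m$ divides $\Pi^{\max(m-3,0)}$.
Expanding $Ry_m$ in partial fractions and dividing the integer term by $R$ gives
\begin{equation}\label{eq:partial}
y_m=Y_m+\frac{Z_m}R+\sum_{p\le R}\sum_{i=1}^{m-3}\frac{d_{m,p,i}}{Rp^i},
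\qquad0\le Z_m<R,\quad0\le d_{m,p,i}<p,
\end{equation}
with integers $Y_m,Z_m,d_{m,p,i}$.
We have $|Y_m-y_m|\le2$, and $Y_m=y_m$ for $m\le3$.
By~\eqref{eq:coef},
\[
|y_m|\le3^m\sum_{k=1}^m\frac{|a_k|}{k!}\Big(\frac{m+1}6\Big)^k\le3^m\min\big(e^{(m+1)/6},\ 3K^3e^{K/\Pi}\big).
\]
Consequently, for $m\in[K]$,
\begin{equation}\label{eq:Y}
|Y_m|\le8^m\qquad\text{and}\qquad|Y_m|\le3^mU,\quad\text{where }U=4K^3e^{K/\Pi}.
\end{equation}
We build a $9$-balanced tree and a vector $z$ with entries in $\{-1,0,1\}$ that satisfy the hypothesis of Lemma~\ref{lem:tree}(b).
Every label has the form $(\beta,\beta)$, and we call $\beta$ the \emph{value} of the edge.
The tree is cut off at level $K$, and $z_x=0$ unless stated otherwise.

\paragraph{Step 2: the integer parts.}
Let $\ell$ be the least integer with $(8/3)^\ell\ge3K^2U$.
Start with a complete $8$-ary tree of height $\ell$ whose edges have value $1$.
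For $1\le m\le\min(\ell,K)$, set $z_x=\operatorname{sign}Y_m$ on $|Y_m|$ of its $8^m$ nodes at level $m$.

For $\ell<m\le K$, divide $|Y_m|$ by $3^{m-\ell}$ and expand the remainder in base $3$.
By~\eqref{eq:Y}, this writes $|Y_m|$ as a sum of at most $3^\ell U+2K$ terms $3^i$ with $0\le i\le m-\ell$.
Over all $m$, there are at most $3K^2U3^\ell\le8^\ell$ terms, so each term can be assigned its own leaf.
From that leaf, hang a path with $i$ edges of value $3$ and $m-\ell-i$ edges of value $1$.
Its end $x$ has level $m$ and weight $3^i$, and we set $z_x=\operatorname{sign}Y_m$.

\paragraph{Step 3: the fractional parts.}
Give the root $R$ further children, by edges of value $1/R$.
For each prime $p\le R$, choose a different one of them, and give it a child by an edge of value $1$.
Give this child $p$ children by edges of value $1/p$, give one of those $p$ children by edges of value $1/p$, and so on.
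From every node whose parent edge has a non-integer value, hang in addition a \emph{tail} of edges of value $1$ down to level $K$.
The node from which a tail hangs is not counted as a tail node.

At level $m\ge2$, there are $R$ tail nodes of weight $1/R$, and $p$ tail nodes of weight $1/(Rp^i)$ for each prime $p\le R$ and $1\le i\le m-3$.
Set $z_x=1$ on $Z_m$ and on $d_{m,p,i}$ of them, respectively.
By~\eqref{eq:partial}, the sum of $f(x)z_x$ over level $m$ is now $y_m$.

\paragraph{Step 4: balancing.}
Every load is at most $9$.
For each node $x$ there is a number $\delta_x$, equal to $1$, to $R$ or to a prime $p\le R$, such that the values of all edges at $x$ are multiples of $1/\delta_x$.
We have $\delta_o=R$, and we can take $\delta_x=1$ whenever $z_x\ne0$.

By Lagrange's theorem, $9$ minus the load of $x$ is a sum of at most four squares of positive multiples of $1/\delta_x$.
If $x$ is at a level less than $K$, add children by edges with these values, and hang from each of them a path of edges of value $3$ down to level $K$.
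The new nodes inherit $\delta_x$.
The tree is now $9$-balanced, so Lemma~\ref{lem:tree}(b) gives $(B^kz)_o=a_k$ for $k\in[K]$.

The tree has $(KRU)^{O(1)}$ nodes.
Each row sum of $B$ is at most $18$: the parent edge contributes at most $3$, the balancing edges at most $6$ by the Cauchy--Schwarz inequality, and the remaining edges at most $9$.

\paragraph{Step 5: the graph.}
Let $H=H(B,19)$ and $c_{(x,\pm)}=36\delta_x/(2\pm z_x)^2$.
This is an integer multiple of $\delta_x$ that divides $36R\Pi$.
Thus $Q=\diag(c)H$ is an integer matrix, and its row sums are at most $38\cdot36R=1368R$.
Apply Lemma~\ref{lem:realize} with $n_i=2\cdot1368R\cdot36R\Pi/c_i$.
The graph has $(KRU\Pi)^{O(1)}$ nodes, which is~\eqref{eq:goal2}.

Since $z_x=0$ whenever $\delta_x\ne1$, we have
\[
c_{(x,\pm)}^{-1/2}=\frac1{3\sqrt{\delta_x}}\pm\frac{z_x}6,\qquad c_{(o,\pm)}=9R .
\]
For $v\in V_{(o,+)}$ and $u\in V_{(o,-)}$, equation~\eqref{eq:norm} and the properties of $H$ give
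\[
\tilde w_v^{(k)}-\tilde w_u^{(k)}=38^{-k}\cdot3\sqrt R\cdot2\cdot\frac{2^k(B^kz)_o}6=19^{-k}\sqrt R\,a_k\qquad(k\in[K]).
\]
This vanishes exactly for $k\in S$.
\qed

\section{Proof of Theorem~\ref{thm:degree}}
The \emph{unfolding} of a graph at $v$ is the tree of non-backtracking walks of length at most $K$ from $v$.
Its maximum degree is at most that of the graph.
Walks of length at most $K$ from $v$ lift uniquely to walks from its root, so the root has the walk counts $w_v^{(k)}$ for $k\le K$.

\subsection{Maximum Degree Three}
Take $\tau=2$ and $\mu=\lambda-1$, and let
\[
\Phi(\lambda)=T_K\Big(\frac\mu{2\sqrt2}\Big)=\frac{\xi_1^K+\xi_2^K}{2\cdot2^{K/2}}=\sum_{k=0}^Kc_k\lambda^k .
\]
Choose $j$ to maximize $|c_j|$.
By~\eqref{eq:root}, $r(\mu)\le2$ holds exactly when $(\operatorname{Re}\mu)^2/9+(\operatorname{Im}\mu)^2\le1$.
This fails at $\lambda=\mathrm i$, so $\gamma=r(\mathrm i-1)/2>1$.
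The other root then has modulus less than $1$, and
\[
|c_j|\ge\frac{|\Phi(\mathrm i)|}{K+1}\ge\frac{2^{K/2}\gamma^K}{4(K+1)} .
\]
On the circle $|\lambda|=1/2$ we have $r(\mu)\le2$, and so $|\Phi(\lambda)|\le2^{K/2}$.
Cauchy's estimate gives $|c_j|\le2^j2^{K/2}$.
The two bounds imply $j\ge cK$ for some constant $c>0$ and all large $K$.

In a graph of maximum degree at most $3$, each unfolding has at most $3\cdot2^K$ nodes.
Its adjacency matrix has norm at most $2\sqrt2$, because the positive vector $g_x=2^{-\operatorname{level}(x)/2}$ satisfies $Ag\le2\sqrt2\,g$.
Applying $\Phi$ to the matrix $M$ of the unfolding shows that $|\sum_kc_kw_v^{(k)}|\le\sqrt{3\cdot2^K}$ for every node $v$.
If two nodes realized $[K]\setminus\{j\}$, subtraction would give $|c_j|\le2\sqrt3\cdot2^{K/2}$.
This is false for large $K$.

\subsection{Maximum Degree Four}
Take $\tau=3$, and let $a_k=0$ for $k\in S$ and $a_k=1$ for $k\in[K]\setminus S$.
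Define the integers $y_m=\Lambda(P_m(\lambda-1))$ and $E_m=y_m-y_{m-1}$.

For $|\lambda|=5/4$, the point $\mu=\lambda-1$ has $|\operatorname{Re}\mu|\le2.25$ and $|\operatorname{Im}\mu|\le1.25$.
The ellipse with $r=2.9$ has semi-axes larger than $3.9$ and $1.8$, and $(2.25/3.9)^2+(1.25/1.8)^2<1$.
So $r(\mu)\le2.9$.
As $a_k=0$ for $k\le50$, Cauchy's estimate and~\eqref{eq:root} give
\[
|y_m|\le(m+1)\,2.9^m\sum_{k>50}0.8^k=4\cdot0.8^{50}(m+1)\,2.9^m .
\]
Since $\sum_{m\ge0}(m+1)(29/30)^m=900$, it follows that
\begin{equation}\label{eq:kraft}
\sum_{m=1}^K\frac{|E_m|}{3^m}\le\frac43\sum_{m=1}^K\frac{|y_m|}{3^m}\le4800\cdot0.8^{50}<\frac19 .
\end{equation}

We build two trees level by level.
Each node is \emph{free} or \emph{fixed}, and the roots are free.
A fixed node has one fixed child, with label $(1,3)$.
A free node has one of three types:
\begin{itemize}
\item type $1$ has one fixed child, with label $(1,3)$;
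\item type $2$ has a free child with label $(1,1)$ and a fixed child with label $(1,2)$;
\item type $3$ has three free children, with labels $(1,1)$.
\end{itemize}
Every such tree is $3$-balanced, and the row sums of its matrix are at most $4$.
All weights equal $1$, so $F_m$ is the number of nodes at level $m$.

Three free nodes of types $(2,2,2)$ have six children, and three free nodes of types $(3,1,1)$ have five.
In both cases, exactly three of the children are free.
At level $m-1$ of each tree, select $|E_m|$ disjoint triples of free nodes.
If $E_m>0$, give them the types $(2,2,2)$ in the first tree and $(3,1,1)$ in the second.
If $E_m<0$, do the opposite.
All other free nodes get type $3$.

Both trees then have the same number $\nu_m$ of free nodes at level $m$, where $\nu_0=1$ and $\nu_m=3\nu_{m-1}-6|E_m|$.
The selection is always possible, because~\eqref{eq:kraft} gives
\[
\frac{\nu_{m-1}}{3^{m-1}}=1-6\sum_{i<m}\frac{|E_i|}{3^i}\ge\frac{9|E_m|}{3^m},
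\qquad\text{that is,}\qquad\nu_{m-1}\ge3|E_m| .
\]
By construction, $F_m-F'_m=F_{m-1}-F'_{m-1}+E_m$, so $F_m-F'_m=y_m$.
Lemmas~\ref{lem:realize} and~\ref{lem:tree}(a) give two graphs of maximum degree at most $4$, with nodes $v$ and $u$ such that $w_v^{(k)}-w_u^{(k)}=a_k$ for $k\in[K]$.
Their unfoldings at $v$ and $u$ are the required trees.
\qed

\end{document}
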